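# A Short Correctness Proof for a Fault-Tolerant Distributed Termination Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alkhraijah and Molzahn gave local rules that stop a distributed optimization algorithm at all agents simultaneously, even when some agents misreport the progress of others. This paper gives a short proof of their guarantees, for the same rules and with the same constants. The proof rests on one observation: if an agent keeps a time stamp that is too old to be accepted, then all its neighbors had that stamp one iteration earlier. Repeating this step along a path bounds the lifetime of false statuses and excludes early termination. Repeating it across the network gives simultaneity and, together with one flooding argument, recovery after faults. The number and coordination of the faulty agents play no role. The proof also shows that the waiting time can be reduced from $2D+n-1$ to $D+n$ iterations in a network with $n$ agents and diameter $D$.

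**Index Terms:** Distributed optimization, fault tolerance, termination detection.

## I. Introduction

In a distributed optimization algorithm, each agent can test its own convergence but hears about the others only through its neighbors. Stopping therefore takes a protocol. That protocol must stop all agents together, and a false report must not make it stop too soon.

Alkhraijah and Molzahn [1] designed such a protocol. They showed that a basic version terminates correctly without faults [1, P3]. Their main result concerns a fault-tolerant version and has three parts:

- A false status lasts at most $D+n-2$ iterations [1, P6].
- Termination is never early [1, P7].
- All agents terminate together if faults cease before global convergence [1, P8].

This paper derives all three parts from a single one-step property of the rules.

### A. Related Work

The rules studied here are those of [1], where they are traced to Rana's time-stamped waves [2] and Mattern's vector method [3]. A recent treatment of termination detection under crashes, a different fault model, is [4].

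To my knowledge, [1] contains the only earlier correctness argument for these rules. It follows a false status forward through the network, and then follows the correction back along a fault-free path. It distinguishes the reasons for which a status is rejected, whether faulty agents collude, when the true status appears, and which agents that status reaches. It then appeals to the analysis of the basic method.

The proof below keeps the fault-free path from [1] but reasons backward in time. That technique is classical for the counters of Szymanski, Shi, and Prywes [5]. It is also used for the generalized counters of Godard, Métivier, and Tel [6, Sec. 4.4], and in the stopping rule of Xie, You, and Wu [7, Thm. 1]. The new point is that the age of a time stamp in [1] already behaves like such a counter, even in the presence of faulty agents. Showing that a good state is preserved and is eventually reached is the standard pattern of closure and convergence [8]. No result from these works is used in the proofs.

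### B. Contributions

This paper:

- Isolates a one-step property of the rules (Proposition 2) that replaces the tracking of faults and the associated case distinctions,
- Derives [1, P6–P8] from it (Propositions 3, 4, and 6), without using the basic method or the diagnostic results [1, P4, P5],
- Proves [1, P3] by a closed formula (Proposition 1), and
- Shows that a shorter waiting time suffices.

Three details of [1] need a precise reading: the range of one maximum, the sign of a counter, and faulty agents that trigger their own termination. Each is specified where it arises. Section V shows that the claims would fail under the other reading.

### C. Organization

Section II defines the problem. Sections III and IV treat the basic and fault-tolerant methods. Section V gives an extension and examples, and Section VI concludes.

## II. Distributed Termination Problem

### A. Notation

The network is an undirected graph on a set $\mathcal A$ of $n\ge2$ agents, with distance $d(i,j)$ and diameter $D$. The neighbors of $i$ form the set $\mathcal N(i)$, and $\mathcal N[i]=\mathcal N(i)\cup\{i\}$. Iterations $t=1,2,\dots$ are synchronous. At iteration $t$, each agent sees its neighbors' statuses from iteration $t-1$.

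In every rule below, a variable that is not assigned keeps its value. An agent that has terminated keeps its last status.

### B. Problem Statement and Definitions

The bit $B_k^t$ equals $1$ when agent $k$ meets its local termination criterion at iteration $t$. The first three assumptions of [1] hold throughout.

**Assumption 1 (A1).** The network is connected. In particular, $1\le D\le n-1$.

**Assumption 2 (A2).** Every agent knows $n$ and $D$.

**Assumption 3 (A3).** Each $B_k^t$ is nondecreasing in $t$.

Let $\tau_k$ be the first iteration $t\geq1$ with $B_k^t=1$, or $\infty$ if there is none. The global criterion first holds at
$$T_G=\max_{k\in\mathcal A}\tau_k .$$

**Definition 1 (D1).** A termination before iteration $T_G$ is *early*. The algorithm terminates *appropriately* if all agents terminate at one common iteration $t\ge T_G$.

## III. Distributed Termination Method

This section assumes that there are no faults. Section IV does not depend on it.

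### A. Method Procedure

Agent $i$ stores a vector $V_i\in\{0,1\}^{\mathcal A}$ and an integer $T_i$.

**Rule R0.** Initially, $V_i^0=0$ and $T_i^0=0$.

**Rule R1.** Set $T_i^t=\max_{j\in\mathcal N[i]}T_j^{t-1}$, and set $V_i^t[k]=\max_{j\in\mathcal N[i]}V_j^{t-1}[k]$ for each $k\ne i$.

**Rule R2.** If $B_i^t=1$ and $V_i^{t-1}[i]=0$, set $V_i^t[i]=1$ and $T_i^t=t$.

**Rule R3.** Terminate if all entries of $V_i^t$ are $1$ and $t\ge T_i^t+D$.

The maxima in R1 include the agent's own value. They are printed over $\mathcal N(i)$ in [1], but the proof there takes it for granted that an agent retains its value.

### B. Method Correctness

**Proposition 1** ([1, P3]). *Under R0–R3, if $T_G<\infty$, every agent terminates at iteration $T_G+D$.*

*Proof.* Let $S_i^t=\{k:\tau_k+d(i,k)\le t\}$. This set is the union of the sets $S_j^{t-1}$ over $j\in\mathcal N[i]$, together with $i$ if $\tau_i=t$. By induction using R1 and R2, up to the first termination $V_i^t$ is the indicator of $S_i^t$, and $T_i^t=\max\{\tau_k:k\in S_i^t\}$, with $\max\emptyset=0$.

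So R3 applies exactly when $S_i^t=\mathcal A$ and $t\ge T_G+D$. The second condition implies the first and does not depend on $i$. ∎

## IV. Fault-Tolerant Distributed Termination Method

Agent $i$ now also stores vectors $U_i,C_i\in\mathbb Z_{\ge0}^{\mathcal A}$ of time stamps and counters.

**Definition 2 (D2).** An agent *obeys* at iteration $t$ if it is running and acts as the rules below prescribe. A running agent that does anything else *injects a fault*, and may give its variables arbitrary values in their ranges. An agent that ever injects a fault is *faulty*.

The remaining two assumptions of [1] restrict the faults.

**Assumption 4 (A4).** Any two agents are joined by a path with no faulty interior agent.

This is the cut-set assumption of [1], in the form spelled out in [1, Sec. VI-C].

**Assumption 5 (A5).** No agent falsely claims its own convergence: $V_k^t[k]=0$ for $t<\tau_k$.

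No protocol can keep a faulty agent from overwriting its own memory and then stopping. The following definition separates out this event.

**Definition 3 (D3).** A termination at iteration $t$ is *self-inflicted* if the terminating agent injected a fault at $t$ or $t-1$.

Nonfaulty agents never terminate in this way.

### A. Fault-Tolerant Method Procedure

Put $L=2D+n-1$. The proofs use only
$$L\ \ge\ D+n\ \ge\ 2D+1. \tag{1}$$

Agent $i$ *holds the stamp $u$ about $k$ at $t$* if $V_i^t[k]=1$ and $U_i^t[k]=u$. It holds nothing about $k$ if $V_i^t[k]=0$. In this language the rules of [1] read as follows. Agent $i$ applies them in order, each for all $k\in\mathcal A$.

**Rule R0′.** All variables are initially zero.

**Rule R1′ (issue).** If $i=k$, $B_k^t=1$, and $V_k^{t-1}[k]=C_k^{t-1}[k]=0$, take the stamp $t$ about $k$.

**Rule R2′ (copy).** If $i\neq k$, $V_i^{t-1}[k]=C_i^{t-1}[k]=0$, and some neighbor holds at $t-1$ a stamp about $k$ in $[t-D,t-1]$, take the largest such stamp.

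**Rule R3′.** Set $T_i^t=\max_k U_i^t[k]$.

**Rule R4′ (clear).** Suppose that $t\geq2$, $V_i^{t-2}[k]=1$, and $i$ holds $u$ about $k$ at $t-1$. If some neighbor does not hold $u$ about $k$ at $t-1$, set
$$V_i^t[k]=0,\qquad U_i^t[k]=T_i^t=t,\qquad C_i^t[k]=\max\{0,\,u+L-t\}.$$

**Rule R5′.** If $C_i^{t-1}[k]>0$, set $C_i^t[k]=C_i^{t-1}[k]-1$.

**Rule R6′.** Terminate if all entries of $V_i^t$ are $1$ and $t\ge T_i^t+L$.

The truncation at $0$ in R4′ makes explicit the requirement in [1] that counters be nonnegative.

### B. Fault-Tolerant Method Correctness

We first show that an old stamp can be traced backward along any walk of obeying agents. The three guarantees then follow by choosing the walk. When $k$ is fixed, we omit the words "about $k$".

**Proposition 2.** *Fix $k$. Let $i_0,\dots,i_r$ be agents, with consecutive ones equal or adjacent. Suppose that each $i_m$ with $m<r$ obeys at $t-m$ and $t-m-1$. If $i_0$ holds $u$ at $t\ge u+D+r+1$, then $i_r$ holds $u$ at $t-r$.*

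*Proof.* The case $r=0$ is trivial, and by induction it suffices to treat $r=1$. Rules R1′ and R2′ never take the stamp $u$ after iteration $u+D$. Since $t\ge u+D+2$, agent $i_0$ did not take it at $t$ or $t-1$. It therefore held $u$ at both $t-1$ and $t-2$. As R4′ did not clear $u$ at $t$, every neighbor of $i_0$ also held $u$ at $t-1$. ∎

A status about $k$ is *false* while $k$ itself does not hold that stamp. As in [1, P6], the next statement concerns false statuses injected by agents other than $k$.

**Proposition 3** ([1, P6]). *Suppose that some agent $j\ne k$ is faulty. While the nonfaulty agents are running, none of them holds a false status about $k$ for more than $D+n-2$ consecutive iterations.*

*Proof.* Let a nonfaulty agent $i\ne k$ hold $u$ at all iterations from $t_0$ to $t=t_0+D+n-2$. It obtained $u$ by R2′, so $u\le t_0-1$. The path from $i$ to $k$ given by A4 omits $j$, so its length is $r\le n-2$. Hence $t\ge u+D+r+1$. By Proposition 2, agent $k$ holds $u$ at $t-r\in[t_0,t]$, and the status is not false at that iteration. ∎

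The same path excludes early termination, however long the faults continue.

**Proposition 4** ([1, P7]). *Let $t$ be the first iteration with a termination that is not self-inflicted. Then every agent $k$ has held, by iteration $t$, a stamp $u\le t-L$ about itself. In particular, $t\ge T_G$.*

*Proof.* Let $i$ be the terminating agent, and fix $k$. By R3′ and R6′, agent $i$ holds at $t$ a stamp $u\le t-L$ about $k$. The path from $i$ to $k$ given by A4 has length $r\le n-1$, so $t\ge u+D+r+1$ by (1). Agent $i$ obeys at $t$ and $t-1$, and the interior agents obey through $t$. By Proposition 2, agent $k$ holds $u$ at $t-r$. Then A5 gives $\tau_k\le t$. ∎

Call the entry $k$ *unanimous* when all agents hold the same stamp about $k$. A unanimous entry does not change while all agents obey, because none of R1′, R2′, and R4′ applies to it.

**Proposition 5.** *Suppose that all agents obey at iterations $t-D,\dots,t$. If some agent holds $u$ about $k$ at $t\ge u+L$, then the entry $k$ is unanimous at $t$.*

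*Proof.* From that agent, every agent can be reached in exactly $D$ steps if pauses are allowed. By (1) and Proposition 2, all agents hold $u$ at $t-D$. This unanimity persists to $t$. ∎

Proposition 5 gives simultaneity. It also gives recovery: if an entry never became unanimous, all its old stamps would expire, and the next stamp would then spread unopposed.

**Proposition 6** ([1, P8]). *Suppose that $T_G<\infty$, no fault is injected at any iteration $t\ge T_G$, and no termination is self-inflicted. Then the algorithm terminates appropriately.*

*Proof.* **The first termination is shared by all agents.** Suppose that it occurs at $t$, and choose $k$ with $\tau_k=T_G$. By A5, agent $k$ holds nothing about itself before $T_G$, and from then on it obeys. So every stamp that it holds about itself is at least $T_G$, and Proposition 4 gives $t\ge T_G+L$.

All stamps of the terminating agent are at most $t-L$, so Proposition 5 makes every entry unanimous at $t$. All agents then have the same $V^t$, $U^t$, and $T^t$, and they all terminate.

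**Some agent terminates.** Suppose not. If every entry became unanimous at some iteration $t\ge T_G$, then R6′ would eventually apply. So fix an entry $k$ that never does. By Proposition 5,
$$\text{at any } t\ge T_G+D,\ \text{ no agent holds a stamp } u\le t-L. \tag{2}$$

Thus agent $k$ eventually clears each stamp that it holds. Its counter then runs down to zero, and R1′ issues a new stamp. Hence $k$ issues infinitely many stamps. A counter started by clearing $u$ is positive exactly at the remaining iterations before $u+L$. So, from $T_G$ on, successive issued stamps differ by at least $L+1$.

Choose an issued stamp $s$ so large that, for every agent $i$,
$$s-1\ \ge\ \max\bigl\{\,T_G+D,\ \ U_i^{T_G-1}[k]+L,\ \ T_G-1+C_i^{T_G-1}[k]\,\bigr\}.$$
Rule R2′ only copies stamps. Therefore each stamp $u$ held during $[T_G-1,s-1]$ was either held at $T_G-1$ or issued by $k$ during $[T_G,s-1]$. In both cases $u+L\le s-1$. By (2), no agent holds a stamp at $s-1$. All counters for the entry $k$ are also zero at $s-1$, since both those present at $T_G-1$ and those started later have run out.

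We now show, for $m=0,\dots,D$, that at iteration $s+m$ the agents within distance $m$ of $k$ hold $s$, while all others hold nothing and have zero counters. This is true for $m=0$. In the step from $m-1$ to $m$:

- Agents at distance $m$ copy $s$, because $s\in[s+m-D,\,s+m-1]$. More distant agents see no stamp.
- No agent clears. An agent holding a stamp at $s+m-2$ is within distance $m-2$ of $k$, so all its neighbors hold $s$ at $s+m-1$.

At $m=D$ the entry $k$ is unanimous, a contradiction. ∎

## V. Remarks and Extensions

### A. Reducing the Waiting Time

The value of $L$ entered the proofs only through (1). Propositions 2–6 therefore remain true with $L=D+n$ in both R4′ and R6′, which saves $D-1$ iterations of waiting. For the test network of [1], where $n=22$ and $D=7$, the wait falls from 35 iterations to 29.

### B. Necessity of the Three Conventions

Each example has three agents and $(\tau_1,\tau_2,\tau_3)=(1,1,20)$.

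*The maxima in R1 must include the agent itself.* Consider the path $1-2-3$, where $D=2$. With maxima over $\mathcal N(i)$, we get $T_3^{21}=T_2^{20}=1$. Agent 3 then terminates at iteration 21, when agent 1 still has $V_1^{21}[3]=0$.

*The counter in R4′ must be truncated.* Consider the triangle, where $D=1$ and $L=4$. Let agent 2 reset $V_2[1]$ to $0$ at iteration 10. Agent 1 clears its own stamp at iteration 11. Without truncation, its counter becomes $1+4-11=-6$ and stays there, so it never issues another stamp and never terminates.

*Self-inflicted terminations must be excluded.* On the triangle, let agent 2 write the stamp 16 about agent 3 into its own memory at iteration 19. At iteration 20, R4′ does not yet apply to that stamp, and agent 2 terminates alone. With the stamp 15, it terminates early at iteration 19. The restriction in [1], that a faulty agent does not stop before meeting its own local criterion, prevents neither outcome.

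This last exclusion removes no execution for which the conclusion of [1, P8] is true. If no fault is injected from $T_G$ on, a self-inflicted termination occurs at or before $T_G$. An agent $k$ with $\tau_k=T_G$ cannot terminate at $T_G$, because any stamp that it then holds about itself equals $T_G$. So such an execution never terminates appropriately.

## VI. Conclusion

Under the rules of [1], an agent can keep a stamp beyond its acceptance window only if its neighbors confirm it. Tracing this confirmation backward along one path gives the persistence bound and excludes early termination. Tracing it to every agent shows that each stamp either becomes unanimous or expires, which gives simultaneity and recovery. The argument relies on synchronous iterations and a fixed network, and extensions beyond that setting are not addressed here.
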